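# BURST: Accelerated Convex Optimization with a Constant Step Size and Scheduled Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the heavy-ball method on convex $L$-smooth functions when the step size $\alpha$ is constant and only the momentum is scheduled. The known worst-case guarantees in this setting are $O(1/T)$. We introduce BURST, a deterministic schedule with momentum in $[0,1+\alpha L]$. For every fixed $\alpha\le 1/L$, its last iterate converges at rate $O(T^{-1.271})$. A horizon-free version achieves $O(T^{-1.119})$ at every iterate and $O(T^{-1.056})$ for the Cesàro average. We also prove that momentum above one is necessary. For an absolute constant $c>0$, every constant step size and every schedule in $[0,1+c\alpha L]$ has worst-case error $\Omega(1/T)$, with or without Cesàro averaging. The momentum threshold for acceleration is therefore $1+\Theta(\alpha L)$.

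## 1 Introduction

**Motivation.** The heavy-ball method [2] has two parameters, a step size and a momentum. Chen, Wolfe, Li and Kyrillidis [1] proposed to fix the first and schedule the second. Their main theorem concerns convex $L$-smooth functions and exact gradients. For $\alpha<\frac{2}{3L}$ and $\beta_t=\frac1t\cdot\frac{t+1}{t+2}$, it bounds the error of the Cesàro average by $O(1/T)$. Plain gradient descent has the same rate. This leaves open whether a momentum schedule alone can improve the order of convergence.

**Parameter schedules.** To our knowledge, all faster guarantees for this iteration on general smooth convex functions vary the step size. The silver schedule [6] uses unbounded steps and attains $O(T^{-p})$, where
$$\rho=1+\sqrt2,\qquad p=\log_2\rho\approx1.2716 .$$
He and Zhang [12] attain $O(T^{-3/2})$ by randomizing both parameters. On the negative side, Ma and Zhang [13] prove a last-iterate bound $\Omega(T^{-(1+\sqrt5)/2}/\log T)$ for nonnegative steps and momentum in $[0,1)$. That bound leaves room for polynomial acceleration.

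**This paper.** We determine how much momentum a constant step size needs in order to beat $1/T$. Table 1 compares the following findings with earlier work.

- Momentum at most $1+\alpha L$ gives the silver rate, for every step size allowed in [1].
- A single infinite schedule improves the theorem of [1] polynomially, for the same functions, step sizes and averaged output.
- Momentum at most $1+c\alpha L$ cannot beat $1/T$, even if $\alpha$ and the schedule are tuned to the horizon. This covers every schedule in $[0,1]$.

*Table 1: Deterministic worst-case rates on smooth convex functions.*

| Result | Step size | Momentum | Output | Rate |
|---|---|---|---|---|
| [1], [3] | constant | in $[0,1)$ | Cesàro | $O(T^{-1})$ |
| [6] | unbounded | $0$ | last | $O(T^{-1.271})$ |
| [13] | any nonnegative | in $[0,1)$ | last | $\Omega(T^{-1.619})$ |
| **Theorem 1(a)** | constant | in $[0,1+\alpha L]$ | last | $O(T^{-1.271})$ |
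| **Theorem 1(b)** | constant | in $[0,1+\alpha L]$ | Cesàro, all $T$ | $O(T^{-1.056})$ |
| **Theorem 2** | constant | in $[0,1+c\alpha L]$ | last or Cesàro | $\Omega(T^{-1})$ |

## 2 Preliminaries

**The iteration.** Let $f:\mathbb R^d\to\mathbb R$ be convex with $L$-Lipschitz gradient, minimizer $\theta^\star$ and minimum $f^*$. We consider
$$\theta_{t+1}=\theta_t-\alpha\nabla f(\theta_t)+\beta_t(\theta_t-\theta_{t-1}),\qquad \theta_{-1}=\theta_0, \tag{1}$$
where the schedule $(\beta_t)$ is fixed in advance. Put $R=\|\theta_0-\theta^\star\|$ and $\bar\theta_T=\frac1{T+1}\sum_{t=0}^T\theta_t$. The *velocity* at time $t$ is $\theta_t-\theta_{t-1}$.

Replacing $(f,\alpha)$ by $(f/L,\alpha L)$, we take $L=1$ in all constructions, lemmas and proofs. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

**Smooth convexity.** We use the standard inequality [15, Theorem 2.1.5]
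$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2 . \tag{2}$$
Adding (2) to its symmetric version shows that $x\mapsto x-\nabla f(x)$ is nonexpansive.

**Blocks.** A *block* is a finite momentum sequence whose first entry is $0$. Its output $y$ under (1) depends on its starting point $x$, but not on the incoming velocity. A block has *strength* $s>0$ if, for all convex $1$-smooth $f$ and all $x,z$,
$$\|y-z\|^2+2s\big(f(y)-f(z)\big)+s^2\|\nabla f(y)\|^2\le\|x-z\|^2 . \tag{3}$$
With $x=\theta_0$ and $z=\theta^\star$, this gives
$$f(y)-f^*\le \frac{R^2}{2s},\qquad \|\nabla f(y)\|\le \frac Rs,\qquad \|y-\theta^\star\|\le R. \tag{4}$$

## 3 BURST: Accelerating momentum algorithm

Throughout this section $0<\alpha\le1$. A *burst* of length $k$ is the block $(0,b,\dots,b)$ with $k$ entries, where $1+\frac{2\alpha}3\le b\le1+\alpha$. Its *gain* is
$$H_k=H_k(b)=\alpha\sum_{i=0}^{k-1}(k-i)\,b^i .$$
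On a linear function, a burst has the same effect as one gradient step of size $H_k$. Lemma 2 below shows that every number at least $h^*=225e^{10}$ is the gain of a short burst.

Let $A_0$ consist of $\lceil\rho h^*/\alpha\rceil$ zeros. Put $s_0=\alpha\lceil\rho h^*/\alpha\rceil$ and $s_j=\rho^js_0$, and define
$$A_{j+1}=\big(A_j,\ \text{a burst of gain } s_j/\rho,\ A_j\big).$$

> **Algorithm 1 (BURST).** Run (1) with one of the following schedules.
>
> (a) *Known horizon $T$:* the longest $A_j$ with at most $T$ entries, if there is one, followed by zeros.
>
> (b) *Unknown horizon:* $\lceil\rho^j\rceil$ copies of $A_j$, for $j=0,1,2,\dots$ in turn.

**Formal intuition.** The gradients met during a burst can be much larger than the first one, and can point in other directions. The key fact is that a burst nevertheless satisfies the basic inequality of a long gradient step, with no error term.

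**Lemma 1.** *Let $y=y_0,y_1,\dots,y_k$ be the iterates of a burst. For every $z$,*
$$\|y_k-z\|^2+2H_k\big(f(y)-f(z)\big)\le\|y-z\|^2+H_k^2\|\nabla f(y)\|^2. \tag{5}$$

*Proof.* Since $b\le2$, we have $b-1/b=(b-1)(1+1/b)\ge\alpha$. Set $y_{-1}=y$ and $H_{-1}=H_0=0$, and write
$$g_i=\nabla f(y_i),\quad v_i=y_{i-1}-y_i,\quad q_i=f(y)-f(y_i),\quad h_i=H_i-H_{i-1}.$$
Then $v_{i+1}=bv_i+\alpha g_i$ and $h_{i+1}=bh_i+\alpha$.

We prove (5) together with $\|v_k\|\le h_k\|g_0\|$ by induction. Both are trivial for $k=0$. Suppose they hold for all indices $i\le k$.

Taking $z=y$ in (5) gives $\|y-y_i\|\le H_i\|g_0\|$. Convexity then gives $q_i\le H_i\|g_0\|^2$. By (2) and nonexpansiveness,
$$q_i+\tfrac12\|g_i\|^2\le\langle g_0,(y-g_0)-(y_i-g_i)\rangle+\tfrac12\|g_0\|^2\le\big(H_i+\tfrac12\big)\|g_0\|^2 .$$
Convex combinations of these two bounds yield
$$q_i+r\|g_i\|^2\le(H_i+r)\|g_0\|^2\qquad\big(i\le k,\ 0\le r\le\tfrac12\big). \tag{6}$$

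Next, convexity gives $\langle g_i,v_i\rangle\le q_i-q_{i-1}$, so
$$\|v_{i+1}\|^2\le b^2\|v_i\|^2+2\alpha b(q_i-q_{i-1})+\alpha^2\|g_i\|^2 .$$
Unrolling this recursion,
$$\|v_{k+1}\|^2\le 2\alpha bq_k+\alpha^2\|g_k\|^2+\sum_{i=0}^{k-1}b^{2(k-i)}\Big[2\alpha\big(b-\tfrac1b\big)q_i+\alpha^2\|g_i\|^2\Big].$$
The same expression equals $h_{k+1}^2$ when $(q_i,\|g_i\|^2)$ is replaced by $(H_i,1)$. Apply (6) with $r=\frac{\alpha}{2b}$ and with $r=\frac{\alpha}{2(b-1/b)}$, both of which are at most $\frac12$. This gives $\|v_{k+1}\|\le h_{k+1}\|g_0\|$.

Finally, define $(\mathcal Du)_i=u_{i+1}-u_i-b(u_i-u_{i-1})$ and
$$E_i=\|y_i-z\|^2-\|y-z\|^2+2H_i\big(f(y)-f(z)\big).$$
For $0\le i\le k$, expanding the squares and using convexity gives
$$\begin{aligned}
(\mathcal DE)_i&=\|v_{i+1}\|^2+b\|v_i\|^2+2\alpha\big[\langle g_i,z-y_i\rangle+f(y)-f(z)\big]\\
&\le\|v_{i+1}\|^2+b\|v_i\|^2+2\alpha q_i\\
&\le\big(h_{i+1}^2+bh_i^2+2\alpha H_i\big)\|g_0\|^2=(\mathcal DH^2)_i\,\|g_0\|^2 .
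\end{aligned}$$
If $u_{-1}=u_0=0$, then $u_{k+1}=\sum_{i=0}^{k}(1+b+\dots+b^{k-i})(\mathcal Du)_i$. The coefficients are positive, so $E_{k+1}\le H_{k+1}^2\|g_0\|^2$. ∎

**Efficiency.** BURST uses one gradient per iteration and no extra vectors. The length of a burst is logarithmic in its gain.

**Lemma 2.** *Every $h\ge h^*$ is the gain of a burst. Any such burst has length at most $2\log(1+h)/\alpha$.*

*Proof.* Let $a=1+2\alpha/3$, so that $(1+\alpha)/a\ge1+\alpha/5$. Under the weights $k-i$, the mean of $i\in\{0,\dots,k-1\}$ is $(k-1)/3$. Multiplying the weights by $a^i$ can only increase this mean. Bernoulli's inequality therefore gives
$$\frac{H_k(1+\alpha)}{H_k(a)}\ge1+\frac{\alpha(k-1)}{15}.$$
Also $H_{k+1}(a)=aH_k(a)+\alpha(k+1)\le(a+2/k)H_k(a)$. Hence $H_k(1+\alpha)\ge H_{k+1}(a)$ whenever $\alpha k(k-11)\ge30$. This holds for $k\ge k_0=\lceil14/\sqrt\alpha\rceil$.

By continuity in $b$, the gains cover $[H_{k_0}(a),\infty)$, and $H_{k_0}(a)\le\alpha k_0^2a^{k_0}\le h^*$. The length bound follows from $H_k(b)\ge a^k-1$ and $\log a\ge\alpha/2$. ∎

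**Connection to previous algorithms.** The recursion for $A_j$ follows the silver schedule of Altschuler and Parrilo [6], with bursts in place of long steps. Inequality (3) and the next lemma are modeled on the composition rules of Grimmer, Shu and Wang [7] and Zhang and Jiang [8]. We need a version that uses nothing about the middle move except (5).

**Lemma 3.**

1. *The block $(0)$ has strength $\alpha$.*
2. *Strengths add under concatenation.*
3. *If $A$ has strength $s$, then $(A,\text{ a burst of gain }s/\rho,\ A)$ has strength $\rho s$.*

*Proof.* *Part 1.* Let $g=\nabla f(x)$, $y=x-\alpha g$ and $g'=\nabla f(y)$. By (2) and $\alpha\le1$,
$$f(x)-f(y)\ge\alpha\langle g',g\rangle+\tfrac\alpha2\|g-g'\|^2=\tfrac\alpha2\big(\|g\|^2+\|g'\|^2\big).$$
Substitute this into the convexity bound $\|y-z\|^2\le\|x-z\|^2-2\alpha(f(x)-f(z))+\alpha^2\|g\|^2$.

In the other two parts, let $y$ and $y'$ be the outputs of the first and last block. Let $g,g'$ be their gradients, and put $\Delta=f(y)-f(y')$ and $\delta=\|y-y'\|$.

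*Part 2.* Let the strengths be $s$ and $s'$. Inequality (3) for the second block, at $z=y'$ and at $z=y$, gives
$$s'\|g'\|\le\delta,\qquad \delta^2+s'^2\|g'\|^2\le2s'\Delta\le2s'\delta\|g\| .$$
Thus $\Delta\ge s'\|g'\|^2$. The AM–GM inequality also gives $\|g'\|\le\|g\|$, which is trivial if $\delta=0$. Adding (3) for the two blocks,
$$\|y'-z\|^2+2(s+s')\big(f(y')-f(z)\big)+\big[2s\Delta+s^2\|g\|^2+s'^2\|g'\|^2\big]\le\|x-z\|^2 .$$
The bracket is at least $(s+s')^2\|g'\|^2$.

*Part 3.* Let $h=s/\rho$. Adding (5) for the burst and (3) for the last block gives
$$\|y'-z\|^2+2s\big(f(y')-f(z)\big)+2h\big(f(y)-f(z)\big)+s^2\|g'\|^2\le\|y-z\|^2+h^2\|g\|^2. \tag{7}$$
Averaging (7) over $z=y$ and $z=y'$ yields
$$s^2\|g'\|^2\le(s-h)\Delta+h^2\|g\|^2. \tag{8}$$
Now add (3) for the first block to (7). Since $2s+h=\rho s$,
$$\|y'-z\|^2+2\rho s\big(f(y')-f(z)\big)+s^2\|g'\|^2+\big[2(s+h)\Delta+(s^2-h^2)\|g\|^2\big]\le\|x-z\|^2 .$$
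We have $s+h=\rho(s-h)$ and $s^2-h^2=2\rho h^2$. By (8), the bracket is at least $2\rho s^2\|g'\|^2$. The identity $1+2\rho=\rho^2$ finishes the proof. ∎

**Convergence analysis.** The repetition pattern in schedule (b), and the resulting last-iterate exponent, come from the anytime gradient descent schedule of Zhang, Lee, Du and Chen [9].

**Theorem 1.** *Let $f$ be convex and $L$-smooth, and let $0<\alpha\le1/L$. Both BURST schedules satisfy $0\le\beta_t\le1+\alpha L$. There is an absolute constant $C$ such that the following hold for every $T\ge1$.*

*(a) The schedule for horizon $T$ satisfies*
$$f(\theta_T)-f^*\le \frac{CLR^2}{(\alpha LT)^{p}}.$$

*(b) The horizon-free schedule satisfies*
$$f(\theta_T)-f^*\le\frac{CLR^2}{(\alpha LT)^{2p/(p+1)}},\qquad f(\bar\theta_T)-f^*\le\frac{CLR^2}{(\alpha LT)^{4p/(3p+1)}} .$$

*Proof.* By Lemma 3, $A_j$ has strength $s_j\asymp\rho^j$. Let $n_j$ be its length. Then $\alpha n_0\asymp1$, and Lemma 2 gives $0\le n_{j+1}-2n_j\lesssim(j+1)/\alpha$. Therefore $\alpha n_j\asymp2^j$.

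(a) If $n_j\le T<n_{j+1}$, the schedule has strength at least $s_j\gtrsim(\alpha T)^p$. If $T<n_0$, it has strength $\alpha T\gtrsim(\alpha T)^p$, because $\alpha T\lesssim1$. Apply (4).

(b) We first control the iterates inside a copy of $A_j$ started at $x$. Let $r$ be their largest distance from $x$. Each such iterate $y$ satisfies $f(x)-f(y)\le r\|\nabla f(x)\|$.

By induction on $j$, every prefix of $A_j$ splits into pieces, each consisting of a block of some strength $s$ followed by a possibly empty burst of gain $h\le s$. The numbers $s+h$ sum to at most $s_j$.

Add (3) and (5) with $z=x$. This shows that one piece increases the squared distance from $x$ by at most $2(s+h)r\|\nabla f(x)\|$. Summing over the pieces gives $r^2\le2s_jr\|\nabla f(x)\|$, so
$$r\le2s_j\|\nabla f(x)\|. \tag{9}$$

Suppose $\theta_T$ lies in a copy of $A_j$ with $j\ge1$. The part of the schedule before this copy has strength $s\gtrsim\rho^{2j}$. By (4), (9) and smoothness,
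$$f(\theta_T)-f^*\le\frac{R^2}{2s}+\frac{(2s_j+2s_j^2)R^2}{s^2}\lesssim\frac{R^2}{\rho^{2j}},\qquad\|\theta_T-\theta^\star\|\lesssim R .$$
Since $\alpha T\lesssim(2\rho)^j$, we obtain
$$f(\theta_T)-f^*\lesssim R^2(\alpha T)^{-\nu},\qquad \nu=\frac{2p}{p+1}>1.$$
Inside the initial copy of $A_0$, this estimate and the distance bound follow directly from (4).

For the Cesàro bound we may assume that $\alpha T$ exceeds a large absolute constant, since always $f(\bar\theta_T)-f^*\lesssim R^2$. Put $\delta=(\alpha T)^{-\nu/(1+\nu)}$, so that $\delta\le\frac12$ and $\delta T\ge1$. Let $u$ be the average of the iterates with $\delta T\le t\le T$. Then $\|\bar\theta_T-u\|\lesssim\delta R$. By convexity,
$$f(u)-f^*\lesssim\frac{R^2}T\sum_{t\ge\delta T}(\alpha t)^{-\nu}\lesssim R^2\delta^{1-\nu}(\alpha T)^{-\nu}=R^2\delta^2 .$$
Smoothness and $\|\nabla f(u)\|^2\le2(f(u)-f^*)$ now give
$$f(\bar\theta_T)-f^*\le2\big(f(u)-f^*\big)+\|\bar\theta_T-u\|^2\lesssim R^2\delta^2 .$$
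Finally, $2\nu/(1+\nu)=4p/(3p+1)$. ∎

## 4 No acceleration below the threshold

BURST uses momentum slightly above one. The next theorem shows that an excess of order $\alpha L$ is unavoidable.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\alpha>0$, $T\ge1$ and $\beta_0,\dots,\beta_{T-1}\in[0,1+c\alpha L]$. Then there are a convex $L$-smooth $f$ on some $\mathbb R^d$ and a starting point with $R=1$ such that*
$$f(\hat\theta)-f^*\ge\frac{cL}{T}$$
*for every $\hat\theta=\sum_{t=0}^Tw_t\theta_t$ with $0\le w_0\le\dots\le w_T$ and $\sum_tw_t=1$.*

These outputs include the last iterate, the Cesàro average and all tail averages. The order is attained by $\alpha=1/L$ and $\beta_t=0$.

To descend a gentle slope quickly, a schedule must keep its momentum near one for long stretches. During such a stretch, we make each coordinate pass its velocity to the next through a collision. The discretization error makes every collision slightly increase the speed, and these gains compound.

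*Proof.* We proceed in five steps.

**Step 1: Normalization.** Take $c\le\frac18$. If $\alpha\ge8$, use $f(\theta)=\theta^2/2$ and $\theta_0=1$. By induction,
$$|\theta_{t+1}|\ge(\alpha-1-2\beta_t)|\theta_t|\ge3|\theta_t|.$$
Hence $|\hat\theta|\ge w_T|\theta_T|/2\ge 3^T/(2T+2)\ge\frac34$, and we are done.

If $\alpha<8$, let $m\ge10$ be the least integer with $\alpha':=16\sin^2\frac{\pi}{2m+1}\le\alpha$. Then $\alpha'\asymp\alpha$. Step size $\alpha'$ on $f$ gives the same iterates as step size $\alpha$ on $(\alpha'/\alpha)f$. After adjusting $c$, we may therefore assume
$$\alpha=16\sin^2\frac\omega2,\qquad\omega=\frac{\pi}{m+1/2},\qquad\frac8{m^2}\le\alpha\le\frac{40}{m^2}.$$

Fix $\varepsilon=10^{-4}$, $K=4\cdot10^6$ and $n=Km(m+1)$. Then $8K\le\alpha n\le44K$. For a small enough absolute $c$, all $\beta_t$ are at most $2^{1/n}$. Set $\beta_t=0$ for $t\ge T$, and define
$$P(\sigma,t)=\prod_{i=\sigma}^{t-1}\beta_i,\qquad B(\sigma,t)=\sum_{\sigma<i\le t}P(\sigma,i),\qquad S(\sigma,t)=\alpha\sum_{\sigma<j\le i\le t}P(j,i).$$
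A unit velocity at time $\sigma$ produces displacement $B(\sigma,t)$ by time $t$. A gradient equal to $-1$ at times $\sigma,\dots,t-1$ produces displacement $S(\sigma,t)$. Put $S_*=S(0,T)$.

Split the updates into $N=\lceil T/n\rceil$ *periods* of length $n$. Call a period *good* if the product of its momenta is at least $\frac12$. Any product of at most $n$ momenta is at most $2$. Hence the product over any part of a good period lies in $[\frac14,2]$. Good periods end by time $T$.

**Step 2: A dichotomy.** Let
$$W=\sum_{0\le e\le e'\le N}P(en,e'n)\ \ge N.$$
For $j\le i$, put $e=\lceil j/n\rceil$ and $e'=\lfloor i/n\rfloor$. Then $P(j,i)\le4P(en,e'n)$ if $e\le e'$, and $P(j,i)\le2$ otherwise. When $j=en$, the factor $4$ improves to $2$. Summing these bounds,
$$S_*\le6\alpha n^2W,\qquad\sum_eB(en,T)\le2nW. \tag{10}$$

For $\gamma>0$, let $\psi_\gamma$ be the function with $\psi_\gamma(0)=0$ and $\psi_\gamma'(x)=\min\{\gamma,x_+/2\}$. For $x\ge2\gamma$ it equals $\gamma x-\gamma^2$.

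Suppose $T<n$ or $W\le2^{20}N$. Then $S_*\lesssim T$, by $S_*\le2\alpha T^2$ in the first case and by (10) in the second. We use the standard Huber example (cf. [16]): $f=\psi_\gamma$, $\theta_0=1$ and $\gamma=1/(2S_*+4)$. All iterates satisfy $\theta_t=1-\gamma S(0,t)\ge\frac12\ge2\gamma$. Thus $f(\hat\theta)\ge\gamma/4\gtrsim1/T$, as required.

From now on, $T\ge n$ and $W>2^{20}N$. Call an interval of $\ell$ consecutive periods *heavy* if $\ell\ge16$ and its momentum product is at least $(3/4)^\ell$. Every interval of $\ell$ periods has product at most $2^\ell$. The intervals that are not heavy therefore contribute at most $2^{17}N+4N<W/2$ to $W$.

So for some $\ell\ge16$, the heavy intervals of length $\ell$ contribute at least $2^{-\ell}W$. There are at least $4^{-\ell}W$ of them. Sorting their starting periods modulo $\ell$, we find $q$ disjoint ones with
$$q\ge8^{-\ell}W. \tag{11}$$

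If a heavy interval has $g$ good periods, then $2^{g}2^{-(\ell-g)}\ge(3/4)^\ell$, so $g\ge\ell/4$. In the $i$-th selected interval, let $a_i$ be the end of the first good period and $b_i$ the start of the last one. Then
$$[a_i,b_i]\text{ contains at least }\ell/8\text{ good periods},\qquad P(a_i,b_i)\ge(3/8)^\ell\ge4^{-\ell}. \tag{12}$$

**Step 3: Reflections.** A *wall* is a convex function $\varphi$ on $\mathbb R$ that vanishes on $(-\infty,0]$ and has a $\frac12$-Lipschitz derivative. Consider the recursion
$$r_{t+1}=r_t-\alpha\varphi'(r_t)+\beta_t(r_t-r_{t-1}),\qquad r_{\sigma-1}=-1,\quad r_\sigma=0. \tag{13}$$
Its solution is a *reflection on $[\sigma,\tau]$ with exit speed $u>0$* if
$$r_t\ge0\quad(\sigma\le t<\tau),\qquad -1\le r_\tau\le0,\qquad r_\tau-r_{\tau-1}=-u.$$

**Lemma 4 (fast reflection).** *Let $\tau=\sigma+m+1$, and suppose $\sum_{t=\sigma}^{\tau-1}|1-\beta_t|\le\varepsilon/m$. Then some wall gives a reflection on $[\sigma,\tau]$ with $u\ge(1+\varepsilon/m)P(\sigma,\tau)$.*

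*Proof.* Shift time so that $\sigma=0$. Let $\eta=10\varepsilon$ and $J=\{t:3m/4\le t\le m\}$. Define $r_1,\dots,r_{m+1}$ by (13), with $\varphi'(r_t)$ replaced by $r_t/4+\eta\mathbf 1_J(t)$. Writing $v_t=r_t-r_{t-1}$, we get
$$r_{t+1}=2\cos\omega\cdot r_t-r_{t-1}+e_t,\qquad e_t=(\beta_t-1)v_t-\alpha\eta\mathbf 1_J(t).$$
Put $U_t=\frac{\sin t\omega}{\sin\omega}$ and $C_t=U_t-U_{t-1}=\frac{\cos((t-1/2)\omega)}{\cos(\omega/2)}$. Then
$$r_t=U_t+\sum_{0\le j<t}e_jU_{t-j},\qquad v_t=C_t+\sum_{0\le j<t}e_jC_{t-j}.$$
We have $|C_t|\le2$, $|U_t|\le m$ and $\sum_j|e_j|\le(\varepsilon\max_t|v_t|+40\eta)/m$. It follows that $\max_t|v_t|\le3$ and
$$|r_t-U_t|\le3\varepsilon+40\eta\le\tfrac1{20}.$$

The values $U_0,\dots,U_m$ are a permutation of the increasing sequence $\sin(i\omega/2)/\sin\omega$, $0\le i\le m$, under $i=\min\{2t,2(m-t)+1\}$. In particular, $U_t\ge\frac12$ for $1\le t\le m$. Also $U_{m+1}\in[-0.51,-0.5]$. Hence $r_1,\dots,r_m>0$ and $r_{m+1}\in[-1,0]$.

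For $t\in J$, the corresponding angle $i\omega/2$ and its two neighbors are at most $(m/4+1)\omega\le\pi/3$. So $U_t$ is at distance at least $\frac14$ from every other $U_j$ with $0\le j\le m$. Thus $r_t$ is at distance more than $\frac18$ from every other $r_j$. Define
$$\varphi'(x)=\frac{x_+}4+\eta\Big(1-8\min_{t\in J}|x-r_t|\Big)_+ .$$
This function vanishes for $x\le0$, has slopes in $[0,\frac12]$, and takes the prescribed values at $r_0,\dots,r_m$. It therefore defines the required wall.

Finally, $C_{m+1}\le-1$, and $C_{m+1-j}\ge\frac12$ for $j\in J$. Since $|J|\ge m/4$,
$$u=-v_{m+1}\ge1+\frac{\alpha\eta m}8-\frac{6\varepsilon}m\ge1+\frac{4\varepsilon}m.$$
The claim follows from $P(\sigma,\tau)\le e^{\varepsilon/m}\le1+2\varepsilon/m$. ∎

In a good period, $\sum_t(\beta_t-1)_+\le1$ and $\sum_t(1-\beta_t)\le-\sum_t\log\beta_t\le\log2$. Hence $\sum_t|1-\beta_t|\le3$. Split the period into $Km$ windows of length $m+1$. At most $3m/\varepsilon$ of them violate the hypothesis of Lemma 4, so at least $Km/2$ admit a fast reflection.

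**Lemma 5 (slow reflection).** *Suppose $[\sigma,\tau]$ begins and ends with good periods. Then some wall gives a reflection on $[\sigma,\tau]$ with $r_\tau=0$ and $u\ge\alpha n^2/(160\,S(\sigma,\tau))$.*

*Proof.* Put $B=B(\sigma,\tau)$, $\hat S=S(\sigma+1,\tau)$ and $\gamma=B/\hat S$. For $\sigma<t\le\tau$, define
$$r_t=B(\sigma,t)-\gamma S(\sigma+1,t).$$
Then $r_\tau=0$. This sequence solves (13) with $\varphi=\psi_\gamma$, provided that $r_t\ge2\gamma$ for $\sigma<t<\tau$.

Within a good period, the numbers $P(\sigma,i)$ differ by a factor of at most $4$. So if we delete either the first $n/2$ or the last $n/2$ terms of the sum $B$, at least $B/5$ remains.

For $\sigma+2\le j\le\sigma+n/2<i$, we have $P(j,i)\ge P(\sigma,i)/2$. Therefore $\hat S\ge\alpha nB/40$, and so $\gamma\le\frac18$.

The exit speed is
$$u=\gamma\alpha\sum_{j=\sigma+2}^{\tau}P(j,\tau)-P(\sigma,\tau).$$
For $j\le i$ we have $P(\sigma,\tau)P(j,i)=P(\sigma,i)P(j,\tau)$. Consequently,
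$$u\hat S=\alpha\sum_{\sigma<i<j\le\tau}P(\sigma,i)P(j,\tau)\ge\alpha\cdot\frac B5\cdot\frac n8,$$
where we kept only the terms with $i\le\tau-n/2<j$. Thus $u\ge\alpha n\gamma/40\ge2\gamma$. Since $B\ge n/4$ and $\hat S\le S(\sigma,\tau)$, the stated bound on $u$ also follows.

Once the velocity of $r$ is nonpositive, it remains so. The minimum of $r_t$ over $\sigma<t<\tau$ is therefore either $r_{\sigma+1}=\beta_\sigma\ge\frac14$ or $r_{\tau-1}=u$. Both are at least $2\gamma$. ∎

**Step 4: The objective and its trajectory.** Take a fast reflection on every admissible window of every good period in $\bigcup_i[a_i,b_i]$. Take a slow reflection on each $[b_i,a_{i+1}]$ with $i<q$.

List these reflections chronologically as $k=1,\dots,M-1$, with intervals $[\sigma_k,\tau_k]$, walls $\varphi_k$ and exit speeds $u_k$. Put $\tau_0=a_1$, $\sigma_M=b_q$ and $P_k=P(\sigma_k,\tau_k)$. Define
$$\kappa_k=\begin{cases}0,&k\text{ fast},\\[2pt] \min\big\{u_k,\ \frac{n}{4B(\tau_k,T)}\big\},&k\text{ slow},\end{cases}\qquad\lambda_k=\frac{P_k+\kappa_k}{u_k}>0 .$$
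The coordinates are $x^1,\dots,x^M,z$, all initially zero. The objective is
$$\begin{aligned}
f={}&\psi_{\gamma_0}(1-x^1)+\sum_{k=1}^{M-1}\frac{\lambda_kV_k^2}{1+\lambda_k}\,\varphi_k\!\left(\frac{x^k-c_k-x^{k+1}/\sqrt{\lambda_k}}{V_k}\right)\\
&+\psi_{\gamma_M}\!\left(\frac{x^M-c_M-z}{\sqrt2}\right)+\frac{z^2}{4S_*},
\end{aligned}$$
where $\gamma_0=1/S(0,\tau_0)$ and $\gamma_M=nV_M/(100S_*)$.

We define the constants $c_k,V_k$ together with a candidate trajectory. A coordinate *coasts* when it follows (1) with zero gradient.

*Launch.* Let $x^1_t=\gamma_0S(0,t)$ for $t\le\tau_0$. Then $x^1_{\tau_0}=1$. The period before $\tau_0$ is good, so the velocity at $\tau_0$ is at least $\gamma_0\alpha n/4\ge2\gamma_0$. Hence the first wall has slope $\gamma_0$ at all times $t<\tau_0$, as this trajectory requires.

*Transfer.* The coordinate $x^k$ coasts from $\tau_{k-1}$ to $\sigma_k$. Let $c_k$ and $V_k$ be its position and velocity at time $\sigma_k$. For $k<M$, let $x^{k+1}_t=0$ up to time $\sigma_k$. With $r_t$ denoting the $k$-th reflection, set
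$$x^k_t=c_k+V_k\frac{B(\sigma_k,t)+\lambda_kr_t}{1+\lambda_k},\qquad x^{k+1}_t=V_k\sqrt{\lambda_k}\,\frac{B(\sigma_k,t)-r_t}{1+\lambda_k}\qquad(\sigma_k\le t\le\tau_k).$$
The argument of $\varphi_k$ is then exactly $r_t$. By (13), these formulas solve (1) for the $k$-th summand. The coordinate $x^{k+1}$ is nondecreasing on this interval because $\varphi_k'\ge0$. At time $\tau_k$, the velocities of $x^k$ and $x^{k+1}$ are
$$-\frac{V_k\kappa_k}{1+\lambda_k}\qquad\text{and}\qquad V_k\sqrt{u_k(P_k+\kappa_k)}\;\frac{P_k+u_k}{P_k+u_k+\kappa_k}. \tag{14}$$
Together with (12), this shows that every $V_k$ is positive.

After $\tau_k$, let $x^k$ coast until time $T$. We claim that $x^k_t\ge c_k$ for all $t\ge\sigma_k$. This is clear for $t<\tau_k$. For later times there are two cases.

- For a fast reflection, $B(\sigma_k,\tau_k)\ge1\ge\lambda_k|r_{\tau_k}|$, and $x^k$ stops at time $\tau_k$.
- For a slow reflection, $r_{\tau_k}=0$ and $\kappa_kB(\tau_k,T)\le n/4\le B(\sigma_k,\tau_k)$. So the later retreat is at most the earlier advance.

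*Last link.* Let $z_t=0$ for $t\le\sigma_M$. Continue $x^M$ and $z$ by (1), taking the slope of the last wall to be $\gamma_M$ at every time $t>\sigma_M$. Write $\hat S_t=S(\sigma_M+1,t)\le S_*$. Then
$$x^M_t=c_M+V_MB(\sigma_M,t)-\gamma_M\hat S_t/\sqrt2.$$
By induction on $t$, the quantity $-\partial_zf=\gamma_M/\sqrt2-z_t/(2S_*)$ stays in $[\gamma_M/3,\gamma_M/\sqrt2]$, and
$$\gamma_M\hat S_t/3\le z_t\le\gamma_M\hat S_t/\sqrt2. \tag{15}$$

We now justify the assumed slope. The period after $\sigma_M$ is good, so $S_*\ge\alpha n^2/8\ge1$. With $j=\min\{t-\sigma_M,n\}$, we have $B(\sigma_M,t)\ge j/4$. We also have $\hat S_t\le8S_*j/n$, because $\hat S_t\le\alpha j^2$ when $j<n$. The argument of the last wall is therefore at least
$$V_Mj\Big(\frac1{4\sqrt2}-\frac8{100}\Big)\ge0.09\,V_M\ge2\gamma_M .$$
So the slope is indeed $\gamma_M$. This also gives $x^M_t\ge c_M$ for $t\ge\sigma_M$.

*Consistency.* It remains to check that each wall is inactive outside its own interval.

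- For $t\le\sigma_k$, we have $x^k_t\le c_k$ and the next coordinate is zero.
- For $k<M$ and $t\ge\tau_k$, we have $x^k_t\le x^k_{\tau_k}$ and $x^{k+1}_t\ge x^{k+1}_{\tau_k}$. The argument of $\varphi_k$ is therefore at most $r_{\tau_k}\le0$.
- For $t\ge\tau_0$, we have $x^1_t\ge1$.

The candidate is thus the true trajectory of (1) on $f$.

Each summand of $f$ is convex, nonnegative and $\frac12$-smooth. The odd-numbered summands involve disjoint coordinates, and so do the even-numbered ones. Hence $f$ is $1$-smooth. Since $c_1\ge1$ and all $c_k\ge0$, it vanishes at $\theta^\star=(1,0,\dots,0)$. So $f^*=0$ and $R=1$.

**Step 5: The error.** By (14), a fast reflection multiplies the forward velocity by
$$\sqrt{u_kP_k}\ge P_k\sqrt{1+\varepsilon/m}.$$
By (12), crossing $[a_i,b_i]$ therefore multiplies it by at least
$$4^{-\ell}(1+\varepsilon/m)^{Km\ell/32}\ge4^{-\ell}(1+\varepsilon)^{K\ell/32}\ge2^{13\ell}.$$
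A slow reflection multiplies it by at least $\kappa_k/2$, because $\kappa_k\le u_k$. The launch velocity is at least $\kappa_0/n$, where $\kappa_0:=\alpha n^2/(4S(0,\tau_0))$.

Let $I$ consist of $0$ and the slow indices, so that $|I|=q$. The corresponding time intervals do not overlap. Lemma 5 and (10) give
$$\sum_{k\in I}\frac1{\kappa_k}\le\frac{160S_*}{\alpha n^2}+\frac4n\sum_eB(en,T)\le1000\,W .$$
By AM–GM, (11) and $\ell\ge16$,
$$nV_M\ge\Big(\frac{q}{2000W}\Big)^q2^{13\ell q}\ge8^{3\ell q}\ge W^3 .$$
The last inequality uses $W\le q8^\ell\le8^{\ell q}$.

Since $T\ge\sigma_M+n$, each of the last $n/2$ iterates has $\hat S_t\gtrsim\alpha n^2$. By (15) and (10), each of them has $z_t\gtrsim nV_M/W\ge W^2$. Their total weight is at least $n/(2T+2)\ge1/(4N)\ge1/(4W)$, and all other $z_t$ are nonnegative. The $z$-coordinate of $\hat\theta$ is therefore $\gtrsim W$. We conclude that
$$f(\hat\theta)\gtrsim\frac{W^2}{S_*}\gtrsim\frac{W}{\alpha n^2}\gtrsim\frac1n\ge\frac1T .$$
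This proves Theorem 2. ∎

## 5 Related work

Ghadimi, Feyzmahdavian and Johansson [3] proved $O(1/T)$ bounds for the heavy-ball method on smooth convex functions, and [1] adapts their argument to decaying momentum. Sun et al. [4] obtained a last-iterate bound of the same order under coercivity. Sebbouh, Gower and Defazio [5] proved $o(1/T)$ convergence on each fixed function with time-varying parameters, which gives no uniform polynomial gain. Goujaud, Taylor and Dieuleveut [14] ruled out acceleration with constant parameters in the strongly convex case.

Acceleration of gradient descent by step-size schedules is developed in [6–9]. The exponent $p$ is optimal for deterministic step-size schedules without momentum [10, 11]. Theorem 1 reaches this exponent without varying the step size. The randomized schedules of [12] also use momentum above one, but they vary the step size and their momentum is unbounded. Resetting the momentum to zero is familiar from restart schemes [17].

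The closest lower bound is that of Ma and Zhang [13]. Our objective borrows their chain of one-sided Huber links, which they credit to Jung et al. The main new ingredient is the speed-increasing collision of Lemma 4. Their theorem allows varying step sizes, while ours does not. For a constant step size, ours gives the tight order, and it also covers averaged outputs and momentum slightly above one.

## 6 BURST and the effective learning rate

Momentum is often viewed as a rescaling of the learning rate, an approximation that [1] questions empirically. In our notation, this view predicts an error of order $R^2/S(0,T)$. For $\beta_t\equiv1$ we have $S(0,T)=\alpha T(T+1)/2$, yet Theorem 2 gives error $\Omega(1/T)$. The prediction then fails by a factor of order $T$ or more. For the blocks $A_j$, the quantity $S(0,n_j)$ equals the strength $s_j$, and (4) proves the predicted upper bound.

## 7 Conclusion

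A momentum schedule alone polynomially accelerates the heavy-ball method on smooth convex functions. A momentum cap of $1+\alpha L$ suffices, while a cap of $1+c\alpha L$ does not. The results concern exact gradients and unrestricted dimension, and the constants are not optimized. We have not determined the exact constant in the threshold, or whether the exponents in Theorem 1 are optimal.
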